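\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\HSP}{HSP}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Dep}{Dep}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\title{The length of primitive positive definitions in algebras with few subpowers and supernilpotent centralizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

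\begin{abstract}
Let $\A$ be a finite algebra with a $k$-edge term. Bul\'in and Kompatscher proved that its $n$-ary invariant relations have primitive positive definitions of length $O(n^{\max(2,k-1)})$, provided that $\A$ generates a residually finite variety. We sharpen and extend this theorem. If the monolith of every subdirectly irreducible factor of $\A$ has a $c$-supernilpotent centralizer, then length $O(n^{k-1}+n^{c+1}/\log^c n)$ suffices. Residual finiteness is the case $c=1$, and there we prove matching lower bounds. For Mal'tsev algebras without a majority term, the optimal length is then $\Theta(n^2/\log n)$. For algebras without a near-unanimity term, so is the optimal number of quantifiers, once all invariant relations of arity at most $\max(2,k-1)$ are allowed as atoms. For $c$-supernilpotent expansions of elementary abelian $p$-groups with $p>c$, we obtain length $O(n^{2+\lceil\log_2c\rceil})$. We also show that every finite algebra with a $k$-edge term has only $2^{O(n^{\max(2,k-1)})}$ invariant relations of arity $n$.
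\end{abstract}

\section{Introduction}

An instance of a constraint satisfaction problem does more than ask whether a solution exists. It also describes a relation, namely its set of solutions projected to some distinguished variables. If the constraints come from a fixed finite set $\Gamma$ of relations on a finite domain (a \emph{constraint language}), the relations obtained in this way are those with a \emph{primitive positive} (\emph{pp-}) \emph{definition} from $\Gamma$. They are exactly the subpowers of the polymorphism algebra of $\Gamma$ \cite{Geiger}. This tells us which relations can be expressed, but says little about the size of the instances needed.

Instances of size polynomial in the arity can suffice only if $\Gamma$ has \emph{few subpowers}, which is equivalent to having a $k$-edge polymorphism for some $k\ge2$ \cite{BIMMVW}. Bul\'in and Kompatscher \cite{BK} conjectured the converse. Their main theorem \cite[Theorem 4.6]{BK} gives pp-definitions of length $O(n^{\max(2,k-1)})$ for every finite algebra $\A$ with a $k$-edge term such that $\HSP(\A)$ is residually finite. Besides constraints of arity less than $k$, these definitions contain $O(n)$ gadgets with $O(n)$ quantifiers each. In \cite[Section 6.4]{BK} they suggest that the same degree might suffice without residual finiteness. The number of quantifiers had been studied on the Boolean domain by Lagerkvist and Wahlstr\"om \cite{LW}. Recently, Kalampakas \cite{Kal} constructed explicit quadratic definitions for a family of algebras with a $3$-edge term.

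This paper is about the order of growth of the length. Our main result, Theorem~\ref{thm:main}, assumes that $\A$ has a $k$-edge term and that, in each subdirectly irreducible factor of $\A$, the centralizer of the monolith is $c$-supernilpotent. It provides pp-definitions of length
\[
O\bigl(n^{k-1}+n^{c+1}/\log^c n\bigr),
\]
where the first summand only counts constraints of arity less than $k$ on the free variables. In finite signatures, this is the class of algebras for which Mayr and Szendrei \cite{MS} solved the subpower membership problem in polynomial time.

The case $c=1$ is precisely the setting of \cite{BK}. There the theorem lowers the number of quantifiers from $O(n^2)$ to $O(n^2/\log n)$, and for $k=2$ it does the same for the length. Both new bounds are optimal for \emph{each} algebra in that setting that has no near-unanimity term (Corollary~\ref{cor:sharp}). For $k\ge3$, the summand $n^{k-1}$ cannot be lowered in general (Example~\ref{ex:or}).

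For $c\geq2$, the theorem gives an explicit degree for algebras outside residually finite varieties, such as non-abelian nilpotent groups. This degree is not always the best one: for $c$-supernilpotent expansions of elementary abelian $p$-groups with $p>c$, we obtain a degree logarithmic in $c$ (Theorem~\ref{thm:log}).

We do not decide whether degree $\max(2,k-1)$ suffices for all finite algebras with a $k$-edge term. We do prove the counting version of this statement, with no further assumption: there are only $2^{O(n^{\max(2,k-1)})}$ invariant relations of arity $n$ (Theorem~\ref{thm:count}). For $k\ge3$ this improves the bound $2^{O(n^k)}$ of \cite{BIMMVW}.

The main proof builds on three known ideas. The decomposition of a relation according to centralizers is due to Kearnes and Szendrei \cite{KS} and to Bulatov, Mayr and Szendrei \cite{BMS}. Unique completion of cubes in supernilpotent algebras comes from Opr\v sal \cite{Oprsal}, and was used to bound the length of terms in \cite{AMO}. Precomputation on blocks of logarithmic size goes back to Lupanov \cite{Lupanov}. We apply it to blocks of \emph{generators} of a relation, so that all coordinates share the precomputed part.

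\subsection*{Organization of the paper}

Section~\ref{sec:prelim} fixes the measures of size and presents two examples. Section~\ref{sec:tools} collects the algebraic tools. The upper bounds are proved in Section~\ref{sec:main}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:count} counts subpowers, and Section~\ref{sec:disc} lists the remaining gaps.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\A$ is a finite algebra with $|A|>1$ that has a \emph{$k$-edge term}, $k\geq2$. This is a $(k+1)$-ary term $t$ satisfying
\[
t(y,y,x,\dots,x)\approx t(y,x,y,x,\dots,x)\approx x,
\]
and also $t(x,\dots,x,y,x,\dots,x)\approx x$ with $y$ in any position from the fourth on. A $2$-edge term is a Mal'tsev term up to the order of variables.

We write $\Inv(\A)$ for the set of subuniverses of finite powers of $\A$. By \cite{AMM}, there is a finite \emph{relational basis} $\Gamma$, that is, a constraint language whose pp-definable relations are exactly those in $\Inv(\A)$. Its polymorphisms are the term operations of $\A$ \cite{Geiger}.

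We put $[n]=\{1,\dots,n\}$ and denote by $\proj_J$ the projection to the coordinates in $J$. Logarithms are binary. Implied constants may depend on $\A$, $\Gamma$, $k$ and $c$. Empty relations have definitions of bounded length and will be ignored.

\subsection{Length and quantifiers}

\begin{definition}
Let $\len_\Gamma(n)$ be the least $\ell$ such that every relation in $\Inv(\A)$ of arity at most $n$ has a pp-definition from $\Gamma$ with at most $\ell$ symbols. Define $\ex_\Gamma(n)$ in the same way, counting existential quantifiers instead. We call $\Gamma$ \emph{full} if it contains all invariant relations of arity at most $\max(2,k-1)$.
\end{definition}

As in the upper bounds of \cite{BK}, a variable counts as one symbol. A change of basis alters $\len_\Gamma$ by at most a constant factor \cite[Lemma 2.4]{BK}, and every basis can be extended to a full one.

\subsection{Two guiding examples}

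\begin{example}
Let $\Gamma$ consist of $\{0\}$, $\{1\}$ and the relation $x+y=z$ on $\mathbb Z_2$. Split $n$ variables into $O(n/\log n)$ blocks of size at most $\log n$. For each block, introduce variables for all its subset sums. There are at most $n$ of them per block, and each costs one atom. A linear equation now needs only $O(n/\log n)$ further atoms. Hence all affine subspaces of $\mathbb Z_2^n$ have definitions of length $O(n^2/\log n)$. This is Lupanov's construction \cite{Lupanov}.
\end{example}

\begin{example}\label{ex:or}
Let $k\ge3$, $r=k-1$, and let $\Gamma$ consist of the Boolean relation $x_1\vee\dots\vee x_r$. It is preserved by the $k$-ary near-unanimity operation that returns $1$ when at least two arguments are $1$. Its polymorphism algebra therefore has a $k$-edge term and, by J\'onsson's lemma, generates a residually finite variety.

The set of $n$-tuples with fewer than $r$ zeros is pp-definable. In any definition of it, equalities cannot link two free variables, so we may eliminate them. Let $E\subseteq[n]$ have size $r$. Assign $0$ to the free variables in $E$, and $1$ to all other variables. Some atom must fail, and all its variables lie in $E$. They exhaust $E$, since otherwise the atom would exclude a tuple with fewer than $r$ zeros. Thus there are at least $\binom nr$ atoms, and $\len_\Gamma(n)=\Omega(n^{k-1})$.
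\end{example}

\section{Universal-algebraic tools}\label{sec:tools}

\subsection{Edge terms and commutators}

A relation $S\le\prod_{i\in J}\A_i$ is \emph{critical} if it depends on all its coordinates and is not an intersection of strictly larger subuniverses of the product. It has the \emph{parallelogram property} if, for every splitting of $J$ into two parts, $(\bar u,\bar v),(\bar u,\bar v'),(\bar u',\bar v)\in S$ implies $(\bar u',\bar v')\in S$.

\begin{theorem}\label{thm:edge}
The following hold for the algebra $\A$.
\begin{enumerate}
\item \emph{\cite{BIMMVW}} The variety $\HSP(\A)$ is congruence modular. It is congruence distributive if and only if $\A$ has a near-unanimity term, and in that case $\A$ has one of arity $\max(3,k)$.
\item \emph{\cite{BIMMVW}} Let $r\ge2$, and let $\mathbf F$ be free in $\HSP(\A)$ on $x,y$. Then $\A$ has an $r$-edge term if and only if $(x,\dots,x)$ is generated in $\mathbf F^r$ by the other tuples of $\{x,y\}^r$.
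\item \emph{\cite{KS}; see also \cite[Theorem 4.1]{BK}.} Every critical subalgebra of a product of at least $k$ subalgebras of $\A$ has the parallelogram property.
\end{enumerate}
\end{theorem}

We use the modular commutator as presented in \cite{FM}. The \emph{centralizer} $(\alpha:\beta)$ is the largest $\nu$ with $[\nu,\beta]\le\alpha$. It is compatible with factoring by $\alpha$. The commutator distributes over joins and lies below the meet, which yields two standard facts:
\begin{itemize}
\item[(C1)] $(\alpha:\alpha\vee\beta)=(\alpha\wedge\beta:\beta)$.
\item[(C2)] If three congruences have all pairwise joins equal to $\theta$ and all pairwise meets equal to $\varepsilon$, then $[\theta,\theta]\le\varepsilon$.
\end{itemize}

By \cite[Chapter 5]{FM}, $\HSP(\A)$ has a \emph{difference term} $d$. It satisfies $d(x,y,y)\approx x$, and $d(a,a,b)\equiv b$ modulo $[\alpha,\alpha]$ whenever $(a,b)\in\alpha$. If $\alpha$ is abelian, then $d$ acts on each $\alpha$-class as the operation $x-y+z$ of an abelian group, and the graph of $d$ on $\alpha$-related triples is an invariant relation.

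The next lemma is the fork argument of Bulatov and Dalmau \cite{BD}.

\begin{lemma}\label{lem:chain}
Let $D_1,\dots,D_n$ be sets of size at most $|A|$, each carrying a Mal'tsev operation, and let $m$ be the resulting coordinatewise operation on $\prod_iD_i$. Every chain of nonempty $m$-closed subsets of $\prod_iD_i$ has at most $n|A|^2$ members.
\end{lemma}

\begin{proof}
A \emph{fork} of a set is a triple $(i,a,b)$ such that two of its tuples, possibly equal, agree before position $i$ and have entries $a,b$ at $i$. It suffices to show that closed sets $\emptyset\neq P\subseteq Q$ with the same forks are equal. Let $\bar b\in Q$, and suppose that $\bar a\in P$ agrees with $\bar b$ before $i$. The fork $(i,a_i,b_i)$ is witnessed by some $\bar u,\bar v\in P$. Then $m(\bar a,\bar u,\bar v)\in P$ agrees with $\bar b$ on $[i]$. By induction, $\bar b\in P$.
\end{proof}

\subsection{Relations on factors}

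A \emph{factor} of $\A$ is an algebra $\mathbf S/\theta$ with $\mathbf S\le\A$ and $\theta\in\Con(\mathbf S)$. The \emph{lift} of a relation $T\le\prod_{i\in[n]}\mathbf S_i/\theta_i$ is its preimage in $\prod_iS_i\subseteq A^n$. By a \emph{definition} of $T$ we mean a pp-definition of its lift from $\Gamma$.

Lifting commutes with conjunction and existential quantification. We may therefore assemble definitions using variables that range over factors. Relations of bounded arity, including equality on a factor, have definitions of bounded length, since there are finitely many of them.

\begin{lemma}\label{lem:indicator}
There is a constant $C\ge|A|$ such that every $n$-ary relation on factors of $\A$ that is generated by $g$ tuples has a definition of length $O(n+C^g)$.
\end{lemma}

\begin{proof}
We use the classical construction from \cite{Geiger}. Choose representatives in $\prod_iS_i$ for the generators, and let $x^i\in A^g$ list their $i$th entries. Take a quantified variable $v_y$ for each $y\in A^g$. With $\sum_{Q\in\Gamma}|Q|^g$ atoms we can state that $y\mapsto v_y$ preserves $\Gamma$, that is, that it is a term operation. It remains to require that the $i$th free variable is $\theta_i$-related to $v_{x^i}$.
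\end{proof}

\subsection{Supernilpotent congruences}

Let $c\ge1$ and $\alpha\in\Con(\B)$. Denote by $M_{c+1}(\alpha)$ the subalgebra of $\B^{\{0,1\}^{c+1}}$ generated by the maps $w\mapsto a_{w_j}$, where $j\in[c+1]$ and $(a_0,a_1)\in\alpha$. We call its members \emph{cubes}. All constant maps are cubes, and the values of a cube lie in a single $\alpha$-class.

Following \cite{Bulatov,AM}, $\alpha$ is \emph{$c$-supernilpotent} if every cube $f$ satisfies the following term condition: if $f(u,0)=f(u,1)$ for all $u\in\{0,1\}^c$ other than $(1,\dots,1)$, then the same holds for $u=(1,\dots,1)$. For $c=1$ this says that $\alpha$ is abelian. An algebra is $c$-supernilpotent if its largest congruence is.

\begin{definition}
The algebra $\A$ has \emph{$c$-supernilpotent centralizers} if, in every subdirectly irreducible factor of $\A$, the centralizer $(0:\mu)$ of the monolith $\mu$ is $c$-supernilpotent.
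\end{definition}

A non-abelian monolith has centralizer $0$, so only abelian monoliths matter here. By a theorem of Freese and McKenzie \cite[Theorem 10.15]{FM}, in the form given in \cite[Theorem 2.3]{BMS},
\begin{equation}\label{eq:rf}
\HSP(\A)\text{ is residually finite}\iff\A\text{ has $1$-supernilpotent centralizers}.
\end{equation}
For general $c$, examples include all finite $c$-supernilpotent Mal'tsev algebras, and in particular the finite nilpotent groups of class $c$; see \cite{AM}.

\begin{lemma}\label{lem:cube}
There is a term $m$ satisfying $m(x,y,y)\approx x$ such that, for every $c$-supernilpotent congruence $\alpha$ of a factor of $\A$:
\begin{enumerate}
\item $m(a,a,b)=b$ for all $(a,b)\in\alpha$;
\item two cubes in $M_{c+1}(\alpha)$ that agree outside $(1,\dots,1)$ are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
First, $\alpha$ is solvable. Otherwise, by \cite[Theorem 7.2]{HM}, there are distinct $\alpha$-related elements $a_0,a_1$ and a binary polynomial $g$ with $g(a_i,a_j)=a_{\min(i,j)}$. Iterating $g$ produces the cube $w\mapsto a_{\min(w)}$, which violates the term condition.

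Put $d_1=d$ and $d_{s+1}(x,y,z)=d(d_s(x,y,z),d_s(y,y,z),z)$. By induction, $d_s(x,y,y)\approx x$. Likewise, for $(a,b)\in\alpha$, the element $d_s(a,a,b)$ is congruent to $b$ modulo the $s$th derived congruence of $\alpha$. Hence $m=d_{|A|}$ satisfies (1).

For (2), let $f,f'$ be the two cubes, with values $a,b$ at $(1,\dots,1)$. The cube $m(f,f',b)$ has value $a$ at this vertex. By (1), it has value $b$ everywhere else. The term condition gives $a=b$.
\end{proof}

\section{Main result}\label{sec:main}

\subsection{Separating the centralizers}

Let $R\le\A^n$ and $\A_i=\proj_iR$. A \emph{section} of $R$ is a pair $(i,\theta)$, where $\theta\in\Con(\A_i)$ and $\A_i/\theta$ is subdirectly irreducible. Let $\rho_{i,\theta}$ be the centralizer of the monolith of $\A_i/\theta$. Let $\nu_{i,\theta}\in\Con(R)$ be its preimage under the map $\bar r\mapsto r_i/\theta$.

The next lemma is a form of the structure theorem in \cite{KS,BMS}. We include a proof of the parts we use.

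\begin{lemma}\label{lem:separate}
Suppose that $\bar a\notin R$, but $\proj_I\bar a\in\proj_IR$ whenever $|I|<k$. Then there are a set $J\subseteq[n]$ with $\proj_J\bar a\notin\proj_JR$ and sections $(i,\theta_i)$, $i\in J$, such that:
\begin{enumerate}
\item if $i\in J$ and $\bar r,\bar r'\in R$ agree on $J\setminus\{i\}$, then $(r_i,r'_i)\in\theta_i$;
\item no $\bar r\in R$ satisfies $(r_i,a_i)\in\theta_i$ for all $i\in J$;
\item the congruence $\nu_{i,\theta_i}$ is the same for all $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $J$ minimal with $a:=\proj_J\bar a\notin\proj_JR$. Then $|J|\ge k$. For each $i\in J$, some $b^i\in\proj_JR$ differs from $a$ exactly at $i$. Let $S$ be maximal among the subuniverses of $\prod_{i\in J}\A_i$ that contain $\proj_JR$ and omit $a$. Every strictly larger subuniverse contains $a$, and the tuples $b^i$ show that $S$ depends on all coordinates. So $S$ is critical, and it has the parallelogram property by Theorem~\ref{thm:edge}(3).

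Let $\theta_i$ consist of the pairs of $i$th entries of tuples in $S$ that agree outside $i$. By the parallelogram property, replacing the $i$th entry of any tuple in $S$ by a $\theta_i$-related element gives a tuple in $S$. Consequently $\theta_i$ is a congruence of $\A_i$, we have $(a_i,b^i_i)\notin\theta_i$, and (1) and (2) hold.

Let $\theta>\theta_i$. Allowing the $i$th entry of the tuples in $S$ to vary within its $\theta$-class produces a strictly larger subuniverse, which contains $a$. Thus we can move $a$ into $S$ by replacing $a_i$ with a $\theta$-related element $u$. Then $(u,b^i_i)\in\theta_i$, and so $(a_i,b^i_i)\in\theta$. As this holds for every $\theta>\theta_i$, the pair $(i,\theta_i)$ is a section.

For (3), let $\eta_i$ be the kernel of $S\to\A_i/\theta_i$, let $\eta_i^*$ be its unique cover, and put $\delta=\bigwedge_{l\in J}\eta_l$. Fix distinct $i,j\in J$ and put $\gamma=\bigwedge_{l\ne i,j}\eta_l$, where the empty meet is $1_S$. The replacement property gives $\gamma\wedge\eta_i=\gamma\wedge\eta_j=\delta$. Also $(b^i,b^j)\in\gamma\setminus\delta$, so $\delta$ has a cover $\gamma_0\le\gamma$. By modularity, $\eta_i\vee\gamma_0=\eta_i^*$ and $\eta_j\vee\gamma_0=\eta_j^*$. Now (C1) yields
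\[
(\eta_i:\eta_i^*)=(\delta:\gamma_0)=(\eta_j:\eta_j^*).
\]
Taking preimages under $\proj_J\colon R\to S$ gives $\nu_{i,\theta_i}=\nu_{j,\theta_j}$.
\end{proof}

\subsection{Relations with a common centralizer}

The following lemma is the heart of the proof. We regard a tuple of the relation as the list of values of a term at $n$ points. The formula guesses the values of this term at points that vary in at most $c$ blocks of generators, and checks them by brute force. It then computes the required $n$ values by completing cubes.

\begin{lemma}\label{lem:core}
Let $\B_1,\dots,\B_n$ be factors of $\A$ with $c$-supernilpotent congruences $\rho_1,\dots,\rho_n$. Let $T\le\prod_i\B_i$ be such that the $n$ natural maps $T\to\B_i/\rho_i$ have the same kernel $\nu$. Then $T$ has a definition of length $O(n^{c+1}/\log^c(n+1))$.
\end{lemma}

\begin{proof}
Let $m$ be the term from Lemma~\ref{lem:cube}, and $C$ the constant from Lemma~\ref{lem:indicator}.

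\emph{Generators and blocks.}
There are at most $|A|$ classes of $\nu$. Each is closed under the idempotent term $m$ and lies in a product of $\rho_i$-classes, on which $m$ is a Mal'tsev operation. By Lemma~\ref{lem:chain}, each $\nu$-class is generated under $m$ by at most $n|A|^2$ tuples. Let $t^1,\dots,t^g$ list all these tuples. They generate $T$, and $g=O(n)$.

Pick one of these generators in each $\nu$-class, and let $\tau(j)$ be the index of the one picked in the class of $t^j$. Then $\tau\circ\tau=\tau$. Put $b=\max(1,\lfloor\log n/(c\log C)\rfloor)$. Partition $[g]$ into $N=\lceil g/b\rceil$ blocks of size at most $b$, indexed by $[N]$. We have
\[
C^{bc}=O(n)\qquad\text{and}\qquad N=O(n/\log(n+1)).
\]

\emph{Points.}
A \emph{sort} is one of the pairs $(\B_i,\rho_i)$. The number of distinct sorts is bounded. A \emph{point} of sort $(\B,\rho)$ is a tuple $y\in B^g$ with $(y_j,y_{\tau(j)})\in\rho$ for all $j$. Points of different sorts are regarded as different. A $g$-ary term $f$ has a value $f(y)\in B$ at each such point. For a set $Y$ of points, put
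\[
R(Y)=\{(f(y))_{y\in Y}\mid f\text{ is a $g$-ary term}\}.
\]
The tuple $x^i=(t^1_i,\dots,t^g_i)$ is a point of sort $(\B_i,\rho_i)$, and $T$ consists of the tuples $(f(x^1),\dots,f(x^n))$.

For $K\subseteq[N]$, define a point $y|K$ of the same sort as $y$ by
\[
(y|K)_j=\begin{cases}y_j&\text{if the block of $j$ has its index in $K$,}\\ y_{\tau(j)}&\text{otherwise.}\end{cases}
\]
Since $\tau$ is idempotent, $(y|K)|L=y|(K\cap L)$. Let $W_K$ be the set of all points with $y|K=y$.

Suppose that $|K|\le c$. Then there are at most $|A|+bc$ distinct tuples among the generators $(y_j)_{y\in W_K}$, $j\in[g]$, of $R(W_K)$. Also $|W_K|=O(|A|^{bc})$. By Lemma~\ref{lem:indicator}, $R(W_K)$ has a definition of length $O(C^{bc})=O(n)$.

\emph{A family of cubes.}
Let $\mathcal L$ consist of the sets $K\cup\{l,l+1,\dots,N\}$, where $K\subseteq[N]$, $|K|<c$ and $l\in[N]$. Then $[N]\in\mathcal L$ and $|\mathcal L|=O(N^c)$.

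Let $L\in\mathcal L$ have more than $c$ elements. Let $L_1,\dots,L_c$ be the singletons of its $c$ smallest elements, and let $L_{c+1}$ be the rest of $L$. Fewer than $c$ elements of $L$ precede $l$, so $L_{c+1}$ is a nonempty final segment of $[N]$. For $w\in\{0,1\}^{c+1}$, put $L^w=\bigcup_{w_s=1}L_s$. Distinguishing the cases $w_{c+1}=0$ and $w_{c+1}=1$, we see that
\begin{equation}\label{eq:smaller}
w\ne(1,\dots,1)\ \Longrightarrow\ L^w\subsetneq L,\text{ and either }|L^w|\le c\text{ or }L^w\in\mathcal L.
\end{equation}

\emph{The formula.}
The free variables are $z_1,\dots,z_n$. There is one quantified variable $v_y$ for each point $y$ occurring in the following constraints:
\begin{itemize}
\item[(a)] $(v_y)_{y\in W_K}\in R(W_K)$, for all $K\subseteq[N]$ with $|K|\le c$;
\item[(b)] $(v_{x^i|L^w})_{w}\in M_{c+1}(\rho_i)$, for all $i\in[n]$ and all $L\in\mathcal L$ with $|L|>c$;
\item[(c)] $z_i=v_{x^i}$, for all $i\in[n]$.
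\end{itemize}
There are $O(N^c)$ constraints (a), each of length $O(n)$. There are $O(nN^c)$ other constraints, each of bounded length. The total length is $O(nN^c)$, as claimed.

For every term $f$, the assignment $v_y=f(y)$ satisfies (a). It also satisfies (b), because each map $w\mapsto(x^i|L^w)_j$ is one of the generators of $M_{c+1}(\rho_i)$. Hence all tuples of $T$ satisfy the formula.

\emph{Every solution comes from a term.}
Let $(z,v)$ be a solution. By (a), for each $K$ with $|K|\le c$ there is a term $f_K$ that agrees with $v$ on $W_K$. We merge these terms one at a time, starting with $f=f_\emptyset$.

Suppose that $f$ agrees with $v$ on $W_{K'}$ for all sets $K'$ treated so far, and let $K$ be the next set. Put
\[
f'(y)=m\bigl(f(y),\,f(y|K),\,f_K(y|K)\bigr).
\]
This is a term, since $y\mapsto y|K$ is the same substitution of variables in every sort.

If $y\in W_{K'}$ for an earlier $K'$, then $y|K\in W_{K'}\cap W_K$. The last two arguments of $m$ are then equal, and $f'(y)=f(y)=v_y$. If $y\in W_K$ has sort $(\B,\rho)$, then modulo $\rho$ we have
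\[
f(y)\equiv f(y|\emptyset)=v_{y|\emptyset}=f_K(y|\emptyset)\equiv f_K(y)=v_y.
\]
Thus $f'(y)=m(f(y),f(y),v_y)=v_y$ by Lemma~\ref{lem:cube}(1). In the end we obtain a single term $f$ that agrees with $v$ on all $W_K$ with $|K|\le c$.

We claim that $v_{x^i|L}=f(x^i|L)$ for all $L\in\mathcal L$. This equality already holds for every set of size at most $c$. For larger $L\in\mathcal L$, both $(v_{x^i|L^w})_w$ and $(f(x^i|L^w))_w$ are cubes. By \eqref{eq:smaller} and induction on $|L|$, they agree outside $(1,\dots,1)$. Lemma~\ref{lem:cube}(2) shows that they are equal, which proves the claim. For $L=[N]$ we get $z_i=f(x^i)$ for all $i$, and so $z\in T$.
\end{proof}

Combining the two lemmas gives our main result.

\begin{theorem}\label{thm:main}
Let $\A$ be a finite algebra with a $k$-edge term and $c$-supernilpotent centralizers, and let $\Gamma$ be a relational basis. Then
\[
\len_\Gamma(n)=O\bigl(n^{k-1}+n^{c+1}/\log^cn\bigr).
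\]
If $\Gamma$ is full, then moreover $\ex_\Gamma(n)=O(n^{c+1}/\log^cn)$. In particular, both bounds hold with $c=1$ whenever $\A$ has a $k$-edge term and $\HSP(\A)$ is residually finite.
\end{theorem}

\begin{proof}
Let $R\le\A^n$. Partition its $O(n)$ sections into classes according to the value of $\nu_{i,\theta}$. For each class $P$, let
\[
T_P=\{(r_i/\theta)_{(i,\theta)\in P}\mid\bar r\in R\},
\]
and let $\widetilde T_P$ be its lift. Every tuple of $R$ satisfies
\[
\bigwedge_{0<|I|<k}(\proj_IR)\bigl((z_i)_{i\in I}\bigr)\ \wedge\ \bigwedge_P\widetilde T_P\bigl((z_i)_{(i,\theta)\in P}\bigr).
\]
By parts (2) and (3) of Lemma~\ref{lem:separate}, no other tuple does.

The first conjunction has a definition of length $O(n^{k-1})$, and it needs no quantifiers if $\Gamma$ is full. Lemma~\ref{lem:core} applies to each $T_P$, with the congruences $\rho_{i,\theta}$. Since $\sum_P|P|=O(n)$ and $x/\log(x+1)$ is increasing, the second conjunction has a definition of length $O(n\cdot(n/\log n)^c)$.
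\end{proof}

When $c\le k-2$, the length is $O(n^{k-1})$. So in that range the degree suggested in \cite[Section 6.4]{BK} suffices even without residual finiteness.

\subsection{A logarithmic degree in large characteristic}

Under an additional linearity assumption, the dependence of the degree on $c$ can be reduced exponentially.

Let $V$ be a vector space over a field $\F$. For $X\subseteq V^j$, let $\F[X]$ be the vector space with basis $\{[v]\mid v\in X\}$. Let $\Dep(X)$ be the kernel of the linear map $\F[X]\to V^{\otimes j}$ given by $[v]\mapsto v_1\otimes\dots\otimes v_j$. An element of $\Dep(V^j)$ with at most three terms is a \emph{short dependency}.

\begin{lemma}\label{lem:tensor}
Fix $j\ge1$. If $X\subseteq V^j$ and $|X|\le n$, then $\Dep(X)$ lies in the span of $O(n^{2+\lceil\log j\rceil})$ short dependencies.
\end{lemma}

\begin{proof}
For $j=1$, choose a basis $u_1,\dots,u_r$ of the span of $X$, so $r\le n$. For $x=\sum_ls_lu_l\in X$, let $x_0=0,x_1,\dots,x_r=x$ be the partial sums. Take the short dependencies $[0]$ and $[x_l]-[x_{l-1}]-s_l[u_l]$. Modulo these, each element of $\Dep(X)$ is a dependency among the $[u_l]$, and is therefore zero.

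For $j>1$, let $X'$ and $X''$ be the projections of $X$ to the first $\lceil j/2\rceil$ and the last $\lfloor j/2\rfloor$ positions. The formula for the kernel of a tensor product of linear maps gives
\[
\Dep(X)\subseteq\Dep(X'\times X'')=\Dep(X')\otimes\F[X'']+\F[X']\otimes\Dep(X'').
\]
Multiply the short dependencies chosen for each half by the at most $n$ basis vectors of the other half. The bound follows by induction, since $\lceil\log\lceil j/2\rceil\rceil=\lceil\log j\rceil-1$.
\end{proof}

\begin{theorem}\label{thm:log}
Let $\A$ be a finite $c$-supernilpotent algebra with a term operation $+$ such that $(A,+)$ is an elementary abelian $p$-group, where $p>c$. Then $\len_\Gamma(n)=O(n^{2+\lceil\log c\rceil})$ for every relational basis $\Gamma$.
\end{theorem}

\begin{proof}
We work over $\F=\F_p$. Let $f$ be a $g$-ary term operation, and write $\Delta_hf(x)=f(x+h)-f(x)$. For $x,h_1,\dots,h_{c+1}\in A^g$, the map
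\[
w\mapsto\Delta_{w_1h_1}\cdots\Delta_{w_{c+1}h_{c+1}}f(x)
\]
is a cube that vanishes outside $(1,\dots,1)$. Hence it vanishes there too, and $f$ is a polynomial map of degree at most $c$.

Since $c<p$, the homogeneous components of $f$ are linear combinations of the term operations $f(sx)$, $s\in\F$. Their polarizations are term operations as well. Consequently, the $g$-ary term operations are spanned by the maps
\begin{equation}\label{eq:span}
x\mapsto\mu(x_{i_1},\dots,x_{i_j}),\qquad 0\le j\le c,\quad\mu\in\mathcal M_j.
\end{equation}
Here $\mathcal M_j$ is the space of $j$-linear term operations, and $\mathcal M_0$ is the space of constant ones.

\emph{Laws.}
Let $R\le\A^n$ have $g$ generators, and let $x^i\in A^g$ list their $i$th entries. A \emph{form} is an element $\omega=\sum_y\lambda_y\otimes[y]$ of $A^*\otimes\F[A^g]$, where $A^*$ is the dual space. It is a \emph{law} if $\sum_y\lambda_y(f(y))=0$ for all term operations $f$.

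It suffices to find $O(n^{2+\lceil\log c\rceil})$ laws of bounded support whose span contains every law supported on $X=\{x^1,\dots,x^n\}$. Indeed, for each of their supports $Y$, require $(v_y)_{y\in Y}$ to be the restriction of a term operation. This is an invariant relation of bounded arity. Add the constraints $z_i=v_{x^i}$ and quantify all $v_y$. All tuples of $R$ satisfy the resulting formula. Conversely, every solution $z$ satisfies all linear equations that hold in the subspace $R$, and so belongs to $R$.

\emph{Moments.}
Write $A^g=A\otimes V$ with $V=\F^g$. Let $E_j=A^*\otimes A^{\otimes j}$, the dual of the space of $j$-linear maps $A^j\to A$. The \emph{$j$th moment} of $\omega$, for $0\le j\le c$, is
\[
\sum_y\lambda_y\otimes y^{\otimes j}\in E_j\otimes V^{\otimes j}.
\]
By \eqref{eq:span}, $\omega$ is a law if and only if its $j$th moment lies in $\mathcal M_j^\perp\otimes V^{\otimes j}$ for every $j$.

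Let $\Sym$ be the average over simultaneous permutations of the $j$ factors $A$ and the $j$ factors $V$. It fixes all moments and preserves $\mathcal M_j^\perp\otimes V^{\otimes j}$.

By Vandermonde's determinant, some combination of the forms $\lambda\otimes[sy]$, $s\in\F$, has $j$th moment $\lambda\otimes y^{\otimes j}$ and all other moments zero. By polarization, $\Sym(\lambda\otimes y_1\otimes\dots\otimes y_j)$ is obtained in the same sense from a form supported on the span of $y_1,\dots,y_j$. Apply this with $y_l=a_l\otimes v_l$, letting $\lambda$ and the $a_l$ run through bases. We get a linear map $P_j$ from $E_j\otimes\F[V^j]$ to forms with the following property: $P_j(\beta\otimes[v])$ has bounded support, its $j$th moment is $\Sym(\beta\otimes v_1\otimes\dots\otimes v_j)$, and its other moments vanish.

Fix a basis $(e_s)$ of $A$ and write $x^i=\sum_se_s\otimes u^i_s$. Let $X_j\subseteq V^j$ consist of the $O(n)$ tuples $(u^i_{s_1},\dots,u^i_{s_j})$. On forms supported on $X$, define a linear map $Q_j$ into $E_j\otimes\F[X_j]$ by
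\[
Q_j(\lambda\otimes[x^i])=\sum_{s_1,\dots,s_j}(\lambda\otimes e_{s_1}\otimes\dots\otimes e_{s_j})\otimes[(u^i_{s_1},\dots,u^i_{s_j})].
\]
The image of $Q_j\omega$ in $E_j\otimes V^{\otimes j}$ is the $j$th moment of $\omega$.

\emph{The spanning set.}
Take the following forms:
\begin{itemize}
\item[(a)] $\omega-\sum_jP_jQ_j\omega$, for $\omega=\lambda\otimes[x^i]$ with $i\in[n]$ and $\lambda$ in a basis of $A^*$;
\item[(b)] $P_j(\beta\otimes[v])$, for $0\le j\le c$, $\beta$ in a basis of $\mathcal M_j^\perp$, and $v\in X_j$;
\item[(c)] $P_j(\beta\otimes\delta)$, for $1\le j\le c$, $\beta$ in a basis of $E_j$, and $\delta$ among the short dependencies that Lemma~\ref{lem:tensor} provides for $X_j$.
\end{itemize}
Their moments show that they are laws. Their supports are bounded, and there are $O(n^{2+\lceil\log c\rceil})$ of them.

Let $\omega$ be a law supported on $X$. Then $Q_j\omega$ maps to zero in $(E_j/\mathcal M_j^\perp)\otimes V^{\otimes j}$, so
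\[
Q_j\omega\in\mathcal M_j^\perp\otimes\F[X_j]+E_j\otimes\Dep(X_j).
\]
As $\Dep(X_0)=0$, each $P_jQ_j\omega$ lies in the span of (b) and (c). Hence $\omega$ lies in the span of (a), (b) and (c).
\end{proof}

\begin{corollary}
The subgroups of the $n$th power of a fixed finite group of prime exponent $p$ and nilpotency class $c<p$ have pp-definitions of length $O(n^{2+\lceil\log c\rceil})$.
\end{corollary}

\begin{proof}
By the Lazard correspondence \cite{Lazard}, the group is term equivalent to a Lie algebra of class $c$ over $\F_p$. Its term operations have degree at most $c$, so the alternating sum of every $(c+1)$-dimensional cube vanishes. This implies the term condition, and Theorem~\ref{thm:log} applies.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A formula with $N$ variables can have many more than $N$ irredundant atoms, as Example~\ref{ex:or} shows. So counting formulas does not directly give a good lower bound on the number of quantifiers. We first restrict the variables to subsets that carry Mal'tsev operations. The choice of an idempotent polynomial with minimal range is borrowed from tame congruence theory \cite{HM}.

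\begin{theorem}\label{thm:lower}
Let $\A$ be a finite algebra with an edge term but no near-unanimity term. Then $\A^n$ has $2^{\Omega(n^2)}$ subuniverses, and $\ex_\Gamma(n)=\Omega(n^2/\log n)$ for every relational basis $\Gamma$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:edge}(1), $\HSP(\A)$ is congruence modular but not distributive. By J\'onsson's characterization, distributivity already fails in the free algebra on three generators, which is a subalgebra of $\A^s$ for $s=|A|^3$. Its congruence lattice therefore contains a diamond. By (C2), some quotient $\B$ of this algebra has an abelian congruence $\alpha\ne0$. Let $D$ be an $\alpha$-class with more than one element, and let $\widetilde D\subseteq A^s$ be its preimage.

For large $n$, choose $h$ maximal with $s(2h+1)\le n$. For a matrix $H\in\{0,1\}^{h\times h}$, let $R_H$ consist of the tuples $(z,x_1,\dots,x_h,y_1,\dots,y_h)$ over $B$ that lie in a single $\alpha$-class and satisfy
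\[
y_j-z=\sum_iH_{ji}(x_i-z)\qquad(j\in[h]).
\]
This relation is invariant, being pp-definable from $\alpha$ and the graph of $d$ on $\alpha$-related triples. The set $R_H\cap D^{2h+1}$ determines $H$: let exactly one $x_i$ differ from $z$. The preimages of the $R_H$ in $A^{s(2h+1)}$ are thus $2^{h^2}$ distinct invariant relations. This proves the first claim.

Put $N=n+\ex_\Gamma(n)$. Fix $H$, and take a prenex definition of the preimage of $R_H$ whose variables are among $v_1,\dots,v_N$, the free ones coming first. By a \emph{constraint} we mean either an atom of this formula or one of the $2h+1$ conditions that a block of $s$ free variables lies in $\widetilde D$. Each constraint is preserved by the idempotent term $d$.

Let $T\subseteq A^N$ be the set of solutions of all constraints. Let $\pi\colon T\to D^{2h+1}$ be the map induced by the free variables, so that $\pi(T)=R_H\cap D^{2h+1}$. Put $P=\prod_i\proj_iT$.

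By a \emph{polynomial} we mean an operation on $P$ composed from $d$ and constants from $T$. Polynomials act coordinatewise, and they preserve the solution set in $P$ of each constraint. The unary polynomials $e$ with $\pi(e(x))=\pi(x)$ for all $x\in T$ form a finite monoid $\mathcal E$. Choose $e\in\mathcal E$ with $|e(P)|$ minimal. After passing to a power, we may assume that $e\circ e=e$. Write $U=e(P)=\prod_iU_i$.

For $y\in P$, put $\sigma_y(z)=e(d(y,y,e(z)))$. If $y\in T$, then $\sigma_y\in\mathcal E$, since $d$ is a Mal'tsev operation on $D$. By minimality, $\sigma_y$ then permutes $U$. Every $u\in U_i$ is the $i$th entry of some $y\in T$. Therefore $z\mapsto e_i(d(u,u,z))$ is a permutation of $U_i$, and it fixes $u$. It follows that the polynomial
\[
m'(x,y,z)=e\bigl(d(x,y,\sigma_y^{|A|!-1}(z))\bigr)
\]
acts as a Mal'tsev operation on each $U_i$.

Each constraint defines an $m'$-closed subset of $U$. The intersection of these subsets is the nonempty set $T\cap U=e(T)$. By Lemma~\ref{lem:chain}, at most $N|A|^2$ of the constraints already have this intersection.

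Since $\pi(e(T))=\pi(T)$, the matrix $H$ is determined by the sets $U_1,\dots,U_N$ and by $O(N)$ constraints, each chosen from $N^{O(1)}$ possibilities. Hence $2^{h^2}\le2^{O(N\log N)}$. This gives $N=\Omega(n^2/\log n)$, and the same bound for $\ex_\Gamma(n)=N-n$.
\end{proof}

The counting argument in the next lemma goes back to \cite{BIMMVW}.

\begin{lemma}\label{lem:hyper}
Let $r\ge2$, and suppose that $\A$ has no $r$-edge term. Then $\A^n$ has $2^{\Omega(n^r)}$ subuniverses, and $\len_\Gamma(n)=\Omega(n^r/\log n)$.
\end{lemma}

\begin{proof}
Let $\mathbf F\le\A^{|A|^2}$ be free on $x,y$. By Theorem~\ref{thm:edge}(2), some $S\le\mathbf F^r$ omits $(x,\dots,x)$ and contains all other tuples of $\{x,y\}^r$. For a family $\mathcal H$ of $r$-element subsets of $[h]$, consider the relation $\bigwedge_{E\in\mathcal H}S((z_i)_{i\in E})$. Given an $r$-element set $E$, the tuple with $x$ on $E$ and $y$ elsewhere belongs to this relation exactly when $E\notin\mathcal H$.

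We obtain $2^{\binom hr}$ invariant relations of arity $h|A|^2$ on $A$. On the other hand, formulas of length at most $\ell$ define at most $2^{O(\ell\log(n+\ell))}$ relations of arity $n$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\A$ be a nontrivial finite algebra with few subpowers such that $\HSP(\A)$ is residually finite. Let $k\geq 2$ be least such that $\A$ has a $k$-edge term, and let $\Gamma$ be a full relational basis.
\begin{enumerate}
\item If $\A$ has a near-unanimity term, then $\ex_\Gamma(n)=0$. Otherwise $\ex_\Gamma(n)=\Theta(n^2/\log n)$.
\item Let $k=2$. If $\A$ has a majority term, then $\len_\Gamma(n)=\Theta(n)$. Otherwise $\len_\Gamma(n)=\Theta(n^2/\log n)$.
\item If $k\ge3$, then $\len_\Gamma(n)$ is $O(n^{k-1})$ and $\Omega(n^{k-1}/\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $\A$ has a near-unanimity term. Then it has one of arity $\max(3,k)$. By the Baker--Pixley theorem \cite{BP}, every invariant relation is the conjunction of its projections to at most $\max(2,k-1)$ coordinates. So no quantifiers are needed. If $k=2$, then $O(n)$ of these projections suffice by Lemma~\ref{lem:chain}. Linear length is also necessary, since a definition of $x_1=\dots=x_n$ must mention all variables.

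For $k=2$, having a near-unanimity term is the same as having a majority term, by Theorem~\ref{thm:edge}(1). The remaining upper bounds follow from \eqref{eq:rf} and Theorem~\ref{thm:main}. The remaining lower bounds follow from Theorem~\ref{thm:lower}, the inequality $\len_\Gamma\ge\ex_\Gamma$, and Lemma~\ref{lem:hyper}.
\end{proof}

In particular, the corollary applies to all three-element algebras with few subpowers, since they generate residually finite varieties (see the proof of \cite[Corollary 4.7]{BK}).

\section{The number of subpowers}\label{sec:count}

One could try to refute the degree suggested in \cite[Section 6.4]{BK} by finding an algebra with too many subpowers. The bound $2^{O(n^k)}$ of \cite{BIMMVW} leaves room for this when $k\ge3$. We show that no such algebra exists. In this section nothing is assumed about centralizers.

The \emph{index} of a congruence is its number of classes.

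\begin{lemma}\label{lem:cong}
Every $\mathbf Q\le\A^n$ has at most $2^{O(n)}$ congruences of index at most $|A|$.
\end{lemma}

\begin{proof}
Let $\eta_i$ be the kernel of the $i$th projection. By modularity, the interval between $\bigwedge_{l\le i}\eta_l$ and $\bigwedge_{l<i}\eta_l$ embeds in $\Con(\mathbf Q/\eta_i)$. So $\Con(\mathbf Q)$ has height at most $n|A|$.

A congruence of index at most $|A|$ is reached from the top by fewer than $|A|$ covering steps. It therefore suffices to bound, for a fixed $\theta$, the size of the set $\Sigma$ of lower covers of $\theta$ that have index at most $|A|$.

Choose $\sigma_1,\dots,\sigma_t\in\Sigma$ such that the congruences $\delta_0=\theta$ and $\delta_j=\delta_{j-1}\wedge\sigma_j$ decrease strictly to $\theta\wedge\bigwedge\Sigma$. Then $t\le n|A|$. Put $\Sigma_j=\{\sigma\in\Sigma\mid\sigma\ge\delta_j\}$, so that $\Sigma_0=\emptyset$ and $\Sigma_t=\Sigma$.

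Let $\sigma\in\Sigma_j\setminus\Sigma_{j-1}$ with $\sigma\ne\sigma_j$. Put $\varepsilon=\sigma\wedge\sigma_j$ and $\kappa=\varepsilon\vee\delta_{j-1}$. Modularity gives $\kappa\wedge\sigma_j=\varepsilon\vee\delta_j=\varepsilon$, so $\kappa<\theta$. Neither $\sigma$ nor $\sigma_j$ lies above $\delta_{j-1}$. Hence $\sigma,\sigma_j,\kappa$ are three distinct elements strictly inside the interval from $\varepsilon$ to $\theta$, which has height two.

By (C2), $\theta/\varepsilon$ is abelian. Thus $d$ is a Mal'tsev operation on its classes, and the three congruences permute. Each class of $\theta/\varepsilon$ is then in bijection with the product of its quotients by any two of them. So the three quotients of each class have equal size, and $\kappa$ has the same index as $\sigma$. It follows that $\kappa\in\Sigma_{j-1}$.

Now $\sigma$ lies above $\kappa\wedge\sigma_j$, which has index at most $|A|^2$. Each $\kappa\in\Sigma_{j-1}$ therefore arises from boundedly many $\sigma$. We get $|\Sigma_j|\le1+C'|\Sigma_{j-1}|$ for a constant $C'$, and hence $|\Sigma|\le 2^{O(n)}$.
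\end{proof}

\begin{theorem}\label{thm:count}
Let $\A$ be a nontrivial finite algebra with a $k$-edge term. Then $\A^n$ has $2^{O(n^{\max(2,k-1)})}$ subuniverses. If $k$ is least possible, and $\A$ does not have both a Mal'tsev and a majority term, then their number is $2^{\Theta(n^{\max(2,k-1)})}$.
\end{theorem}

\begin{proof}
Let $R\le\A^n$ with $n\geq2$, and put $R'=\proj_{[n-1]}R$. Let $\theta$ be the congruence of $\A_n=\proj_nR$ generated by the pairs $(r_n,r_n')$, where $\bar r,\bar r'\in R$ agree on $[n-1]$. Then $h(r_1,\dots,r_{n-1})=r_n/\theta$, for $\bar r\in R$, defines a homomorphism $h\colon R'\to\A_n/\theta$.

We claim that $R$ consists of the tuples $\bar a$ such that
\[
\proj_I\bar a\in\proj_IR\ \text{ for all }|I|<k,\qquad\proj_{[n-1]}\bar a\in R',\qquad h(\proj_{[n-1]}\bar a)=a_n/\theta.
\]
All tuples of $R$ satisfy these conditions. Suppose that some $\bar a\notin R$ does, and apply Lemma~\ref{lem:separate}. The set $J$ must contain $n$, and part (1) gives $\theta\le\theta_n$. Take $\bar r\in R$ that agrees with $\bar a$ on $[n-1]$. Then $(r_n,a_n)\in\theta$, contrary to part (2).

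Apply the claim to each of the relations $\proj_{[i]}R$ in turn. It shows that $R$ is determined by its projections to fewer than $k$ coordinates, together with $n-1$ successively chosen homomorphisms into factors of $\A$. There are $2^{O(n^{k-1})}$ choices for the projections. A homomorphism is determined by its kernel up to boundedly many choices, so Lemma~\ref{lem:cong} leaves $2^{O(n)}$ choices for each. The total is $2^{O(n^{k-1}+n^2)}$.

The lower bound is Lemma~\ref{lem:hyper} for $k\ge3$, and Theorem~\ref{thm:lower} for $k=2$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The dependence on supernilpotence}

For $c\ge2$ we have no lower bound that grows with $c$, and by Theorem~\ref{thm:count} counting relations cannot supply one. For the quaternion group, for instance, our results place the optimal length between $\Omega(n^2/\log n)$ and $O(n^3/\log^2n)$.

\begin{question}
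Do all finite $c$-supernilpotent Mal'tsev algebras have pp-definitions of length $O(n^{2+\lceil\log c\rceil})$? Can the degree be bounded independently of $c$?
\end{question}

For the algebras in Theorem~\ref{thm:log}, the second part would follow from a version of Lemma~\ref{lem:tensor} with an exponent independent of $j$.

\subsection{Other centralizers}

Supernilpotence of the centralizers is not necessary for definitions of small degree. Brady's four-element algebra, discussed in \cite[Example 6.1]{BK}, has a central monolith but is not solvable. Theorem~\ref{thm:main} does not apply to it, yet it has definitions of quadratic length. It would be useful to have a criterion for quadratic length that covers both this example and the residually finite case.

\subsection{The last logarithm}

In residually finite varieties, Corollary~\ref{cor:sharp} leaves only a factor of $\log n$ undetermined, and only for the length when $k\ge3$. Example~\ref{ex:or} attains the upper bound for every such $k$.

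\begin{question}
In the setting of Corollary~\ref{cor:sharp}(3), which algebras require length $\Omega(n^{k-1})$? Do orders of growth strictly between $n^{k-1}/\log n$ and $n^{k-1}$ occur?
\end{question}

\begin{thebibliography}{99}

\bibitem{AMM} E.~Aichinger, P.~Mayr, and R.~McKenzie, \emph{On the number of finite algebraic structures}, J. Eur. Math. Soc. 16 (2014), 1673--1686.

\bibitem{AM} E.~Aichinger and N.~Mudrinski, \emph{Some applications of higher commutators in Mal'cev algebras}, Algebra Universalis 63 (2010), 367--403.

\bibitem{AMO} E.~Aichinger, N.~Mudrinski, and J.~Opr\v sal, \emph{Complexity of term representations of finitary functions}, Internat. J. Algebra Comput. 28 (2018); arXiv:1709.01759.

\bibitem{BP} K.~A. Baker and A.~F. Pixley, \emph{Polynomial interpolation and the Chinese remainder theorem for algebraic systems}, Math. Z. 143 (1975), 165--174.

\bibitem{BIMMVW} J.~Berman, P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote, and R.~Willard, \emph{Varieties with few subalgebras of powers}, Trans. Amer. Math. Soc. 362 (2010), 1445--1473.

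\bibitem{Bulatov} A.~Bulatov, \emph{On the number of finite Mal'tsev algebras}, Contributions to General Algebra 13 (2001), 41--54.

\bibitem{BD} A.~Bulatov and V.~Dalmau, \emph{A simple algorithm for Mal'tsev constraints}, SIAM J. Comput. 36 (2006), 16--27.

\bibitem{BMS} A.~Bulatov, P.~Mayr, and \'A.~Szendrei, \emph{The subpower membership problem for finite algebras with cube terms}, Log. Methods Comput. Sci. 15 (2019); arXiv:1803.08019.

\bibitem{BK} J.~Bul\'in and M.~Kompatscher, \emph{Polynomial definability in constraint languages with few subpowers}, arXiv:2305.01984. Preliminary version in MFCS 2023.

\bibitem{FM} R.~Freese and R.~McKenzie, \emph{Commutator Theory for Congruence Modular Varieties}, Cambridge University Press, 1987.

\bibitem{Geiger} D.~Geiger, \emph{Closed systems of functions and predicates}, Pacific J. Math. 27 (1968), 95--100.

\bibitem{HM} D.~Hobby and R.~McKenzie, \emph{The Structure of Finite Algebras}, Contemp. Math. 76, Amer. Math. Soc., 1988.

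\bibitem{Kal} A.~Kalampakas, \emph{Automatic constraints with few subpowers and graphoid recognition}, arXiv:2609.07891, 2026.

\bibitem{KS} K.~A. Kearnes and \'A.~Szendrei, \emph{Clones of algebras with parallelogram terms}, Internat. J. Algebra Comput. 22 (2012), 1250005.

\bibitem{LW} V.~Lagerkvist and M.~Wahlstr\"om, \emph{Polynomially closed co-clones}, in Proc. ISMVL 2014, 85--90.

\bibitem{Lazard} M.~Lazard, \emph{Sur les groupes nilpotents et les anneaux de Lie}, Ann. Sci. \'Ecole Norm. Sup. 71 (1954), 101--190.

\bibitem{Lupanov} O.~B. Lupanov, \emph{On rectifier and contact-rectifier circuits}, Dokl. Akad. Nauk SSSR 111 (1956), 1171--1174.

\bibitem{MS} P.~Mayr and \'A.~Szendrei, \emph{Algebras from congruences}, Algebra Universalis 82 (2021); arXiv:1910.00689.

\bibitem{Oprsal} J.~Opr\v sal, \emph{A relational description of higher commutators in Mal'cev varieties}, Algebra Universalis 76 (2016), 367--383.

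\end{thebibliography}

\end{document}
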